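# Exact Learning of Boolean Functions via Fooling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of two results of Bshouty on learning with membership and equivalence queries:

1) Every boolean function can be learned in time polynomial in its DNF size, its CNF size and the number of variables $n$.

2) Hence decision trees can be learned in polynomial time.

The proof does not use the monotone theory. It shows that each counterexample lengthens a fooling set, that is, a list of assignments that certifies a lower bound on the DNF size or the CNF size of the target. The query complexity and the depth 3 hypotheses are those of the original algorithm.

## 1 Introduction

A basic question of learning theory is which boolean functions can be identified efficiently from membership and equivalence queries. Angluin [A88], building on Valiant [V84], gave an algorithm for monotone DNF. Bshouty [B95] gave one for all functions that have both a small DNF and a small CNF. Other methods are known for some particular classes, such as $O(\log n)$-term DNF [K96] and decision trees [BBBKV00]. The only route to the general theorem that we know of is Bshouty's monotone theory, of which Feldman and Shoham [FS22] give a more recent account.

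That route describes the formula the learner is heading for. It assigns to the target $f$ and each assignment $a$ a monotone closure $\mathcal M_a(f)$, computes a DNF for the closure, and characterizes the sets of closures whose conjunction is $f$. An induction then shows that the learner's hypotheses stay below the closures and acquire their terms one at a time.

In this paper we show that none of these steps is needed. We keep the algorithm and regard it as a procedure for proving lower bounds on $f$. It stores lists of examples, and the whole analysis consists of two facts:

1. The target is not constant on the subcube spanned by any two entries of the same list.
2. In such a list no two entries satisfy the same term, or falsify the same clause, of a formula for the target.

So the lists are short, and the counterexamples must run out. We never identify a term of any formula. We do not even need to know in advance that the hypotheses are able to express $f$.

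The algorithm is the CDNF-algorithm of [B95], with one list updated per round. Its inner loop goes back to [V84, A88]. The description of the monotone closure by subcubes spanned by two points appears in [FS22]. Fact 2 is the standard fooling set bound, studied for CNF in [CKS12, HK13]. Our contribution is the invariant in fact 1 and its use in place of the monotone theory.

## 2 The Learning Model

The *target* is an unknown function $f:\{0,1\}^n\to\{0,1\}$. An assignment $x$ is *positive* if $f(x)=1$ and *negative* otherwise. The learner knows $n$ and must output a formula equivalent to $f$.

A *membership query* on $x$ returns $f(x)$. An *equivalence query* EQ($h$) on a formula $h$ returns "YES" if $h\equiv f$. Otherwise it returns an arbitrary *counterexample*, an assignment $x$ with $h(x)\ne f(x)$. The model is due to Angluin [A88].

We write $size_{DNF}(f)$ for the least number of terms in a DNF for $f$, and $size_{CNF}(f)$ for the least number of clauses in a CNF for $f$. The learner is given neither number. An empty conjunction is 1 and an empty disjunction is 0.

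## 3 Results

The main theorem is Theorem 2 of [B95].

**Theorem 1.** *Let $s=size_{DNF}(f)$ and $t=size_{CNF}(f)$. A deterministic algorithm learns $f$ in time polynomial in $n$, $s$ and $t$, with at most $st+t+1$ equivalence queries and at most $stn^2$ membership queries. Every hypothesis is a depth 3 formula with at most $stn$ literals.*

The number of equivalence queries quoted in [B95] is $st$. That figure counts the positive counterexamples. The additional $t+1$ accounts for the negative counterexamples and the final query, which the original algorithm also needs.

Changing the initial state of the algorithm gives the other two theorems of [B95]. For a set $A$ of assignments, let $\Lambda(A)$ be the class of functions having a CNF whose every clause is false at some member of $A$.

**Theorem 2.** *Given $A$, any function $f=f_1\wedge f_2$ with $f_1\in\Lambda(A)$ can be learned with depth 3 hypotheses in time polynomial in $n$, $|A|$, $size_{DNF}(f)$ and $size_{CNF}(f_2)$. In particular, taking $f_2=1$, any $f\in\Lambda(A)$ can be learned in time polynomial in $n$, $|A|$ and $size_{DNF}(f)$.*

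The applications in [B95] therefore follow as they do there. We recall the best known one.

**Result 1.** *A function computed by a decision tree with $m$ leaves can be learned in time polynomial in $m$ and $n$.*

**Proof.** The paths to the 1-leaves are the terms of a DNF, and the negations of the paths to the 0-leaves are the clauses of a CNF. So $s+t\le m$ in Theorem 1. $\Box$

Section 4 gives the fooling set bound. Section 5 presents the algorithm and proves Theorem 1. Section 6 proves Theorem 2.

## 4 Fooling Sets

Let $v^{(i)}$ be the assignment $v$ with its $i$-th bit flipped. The subcube *spanned* by two assignments $u$ and $v$ is
$$[u,v]=\{z \mid z_i\in\{u_i,v_i\}\text{ for every } i\}.$$
A list of assignments is a *fooling set* if, for any two of its entries $u$ and $v$, the target $f$ is not constant on $[u,v]$. Since $[u,u]=\{u\}$, such a list has no repetitions.

**Lemma 1.** *A fooling set has at most $size_{DNF}(f)$ positive entries and at most $size_{CNF}(f)$ negative entries.*

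**Proof.** Fix a DNF for $f$. Each positive entry satisfies one of its terms. If $u$ and $v$ satisfy the same term, then they agree on its variables, so all of $[u,v]$ satisfies it and $f$ is constant on $[u,v]$. Hence different entries need different terms. The same argument applies to negative entries and the clauses of a CNF that they falsify. $\Box$

## 5 Learning Boolean Functions

### 5.1 The Algorithm

The learner keeps a list $N$ of negative assignments and, for each $a\in N$, a list $P_a$ of positive assignments. Its hypothesis at any moment is
$$h(x)=1\iff [a,x]\text{ contains an entry of }P_a\text{ for every }a\in N. \tag{1}$$
The lists are updated as in Figure 1.

> 1) $N\leftarrow\emptyset$.
>
> 2) Ask EQ($h$). On "YES", output $h$ and stop. Otherwise let $x$ be the counterexample.
>
> 3) If $h(x)=1$, append $x$ to $N$, set $P_x\leftarrow\emptyset$, and go to 2.
>
> 4) Choose $a\in N$ such that $[a,x]$ contains no entry of $P_a$.
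> While some $i$ has $x_i\ne a_i$ and $f(x^{(i)})=1$, set $x\leftarrow x^{(i)}$.
> Append $x$ to $P_a$ and go to 2.

Figure 1: *Learning $f$ with at most $st+t+1$ equivalence queries and $stn^2$ membership queries.*

Step 4 is reached only when $h(x)=0$, so the required $a$ exists by (1). Since $x$ is a counterexample, it is negative when appended in step 3. It is positive at the start of step 4, and the loop keeps it positive.

#### 5.1.1 Proof of correctness

**Lemma 2.** *At all times, $N$ and each of the lists $P_a$ are fooling sets.*

**Proof.** We compare a newly appended entry $x$ with each older entry of its list.

Suppose the negative assignment $x$ is appended to $N$, and let $a$ be an older entry. Since $h(x)=1$, the subcube $[a,x]$ contains an entry of $P_a$, which is positive. So $f$ is not constant on $[a,x]$.

Suppose the positive assignment $x$ is appended to $P_a$, and let $v$ be an older entry. We had $v\notin[a,x]$ when $a$ was chosen, and the loop only shrinks $[a,x]$. So for the final $x$ there is an $i$ with
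$$v_i\ne a_i=x_i .$$
Because $v_i\neq a_i$ and an earlier run of the loop stopped at $v$, the assignment $v^{(i)}$ is negative. Because $v_i\ne x_i$, it lies in $[v,x]$. So $f$ is not constant on $[v,x]$. $\Box$

By Lemmas 1 and 2, we always have $|N|\le t$ and $|P_a|\le s$ for every $a\in N$. Each counterexample adds an entry to one of these lists. So after at most $t+st$ counterexamples the answer is "YES", and the output is equivalent to $f$.

#### 5.1.2 The Complexity of the Algorithm

We have just bounded the number of equivalence queries by $st+t+1$. Membership queries are asked only in step 4, which is executed at most $st$ times. When $x$ and $a$ differ in $d$ bits, testing the loop condition takes at most $d$ queries, and each flip lowers $d$ by one. So one execution asks at most $n+(n-1)+\cdots+1\le n^2$ queries.

By definition, $v\in[a,x]$ if and only if $x_i=v_i$ for every $i$ with $v_i\ne a_i$. Thus (1) is the formula
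$$h(x)=\bigwedge_{a\in N}\ \bigvee_{v\in P_a}\ \bigwedge_{i:\,v_i\ne a_i}(x_i=v_i),$$
where $(x_i=v_i)$ stands for the literal $x_i$ or $\bar x_i$. It has depth 3 and at most $stn$ literals. Writing it down, evaluating it and choosing $a$ take time polynomial in $n$, $s$ and $t$. This proves Theorem 1. $\Box$

**Remark.** The formula sizes entered only through Lemma 1. So Theorem 1 remains true when $s$ and $t$ are replaced by the largest sizes of a fooling set of positive assignments and of negative assignments, respectively. In the notation of [HK13] these are $ess(\bar f)$ and $ess(f)$. They never exceed $s$ and $t$, and the ratio $size_{CNF}(f)/ess(f)$ can be $2^{\Theta(n)}$ [HK13].

## 6 Learning Conjunctions

To prove Theorem 2, replace step 1 by $N\leftarrow A$ and $P_a\leftarrow\emptyset$ for all $a\in A$. The members of $A$ need not be negative, but the proof of Lemma 2 did not use the value $f(a)$. That proof still shows that each $P_a$ is a fooling set, so $|P_a|\le size_{DNF}(f)$. It also shows that when step 3 appends $x$, the target is not constant on $[a,x]$ for any older entry $a$ of $N$.

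Form a CNF for $f$ from a smallest CNF for $f_2$ and a CNF for $f_1$ whose every clause is false at some member of $A$. An assignment $x$ appended in step 3 is negative, so it falsifies one of these clauses. No older entry $a$ falsifies that clause, since otherwise $f$ would be 0 on all of $[a,x]$. The clause therefore comes from $f_2$, and different appended entries give different clauses. Hence
$$|N|\le |A|+size_{CNF}(f_2).$$
The counting in Section 5 now applies with this number in place of $t$. $\Box$
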